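\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{The Seed Size Needed to Simulate Independent Deletion Detection in Database Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching two databases is easier when some of the deleted columns are known. Bak{\i}rta\c{s} and Erkip modeled this knowledge by an oracle that reveals each deleted column independently with probability $\alpha$. They proposed to obtain it from correctly matched rows, called seeds, but argued that detections extracted from data cannot be independent. This paper shows that a randomized detector can reproduce the oracle exactly, provided that the seeds are separate from the rows to be matched. The number of seeds required is determined up to an additive constant. The results concern noiseless databases with $n$ columns and i.i.d.\ entries over a finite alphabet, fixed deletion and detection probabilities in $(0,1)$, and detectors that read only the seeds. Exact simulation takes $(1+o(1))\log n/H(X)$ seeds, so the seed size of the original work is first-order optimal for this task. If a polynomially small total variation error is allowed, $(1+o(1))\log\log n/H(X)$ seeds are necessary and sufficient. For uniform entries, the limit of the largest exactly attainable $\alpha$ in the critical range is found in closed form.
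\end{abstract}

\section{Introduction}
\label{sec:intro}

Removing names from a database does not protect its users if the records can be linked to a second source \cite{narayanan}. The information-theoretic limits of such linkage were studied in \cite{cullina,shirani}. Bak{\i}rta\c{s} and Erkip \cite{source} extended this study to databases with $m$ rows and $n$ columns, where the second database has lost a random and unknown set of columns.

There are two main results in \cite{source}. The first is an achievable matching rate when an oracle reveals each deleted column independently with probability $\alpha$. The second is a detector that finds a given deleted column with probability at least $\alpha$, using about $\log n/H(X)$ correctly matched rows, or \emph{seeds}. The detector does not supply the independence assumed in the first result. At the end of \cite[Sec.~IV]{source} it is argued that no detector working from the data can supply it, since two identical neighboring deleted columns are found together or missed together.

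Later work recovers the entire deletion pattern with high probability from $O(\log n)$ seeds, even under noise \cite{noisy}, and from $\omega(\log n)$ seeds when the distributions are unknown \cite{agnostic}. Subsampling the recovered pattern therefore imitates the oracle with vanishing error, using $O(\log n)$ seeds. To our knowledge this is the best available bound, and neither an exact simulation nor a lower bound has been given.

In this paper we determine how many seeds the oracle is worth. We keep the noiseless i.i.d.\ model of \cite{source}, with a finite alphabet and fixed deletion and detection probabilities in $(0,1)$. As in \cite{noisy,agnostic}, the seeds are separate from the rows to be matched. The detector reads only the seeds and may randomize. Let $H$ and $V$ be the entropy and varentropy of an entry. We prove that simulating the oracle within a total variation distance $\eta$, bounded away from one, takes $\psi(N)+O(1)$ seeds, where
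\begin{align}
N&=\min\{n,\ \ln(n/\eta)\},\label{eq:N}\\
\psi(N)&=\frac{\log N+\Phi^{-1}(\alpha)\sqrt{\frac{V}{H}\log N}-\log\log N}{H},\label{eq:psi}
\end{align}
and $N=n$ when $\eta=0$. Thus exact independence is attainable, and for it the constant $1/H$ of \cite{source} cannot be improved. A polynomially small error, however, reduces the seed size exponentially. We also show that the impossibility claim of \cite{source} is correct if the detections must be independent of the seed entries as well.

Our lower bounds concern the joint law of the detections. They do not limit the marginal detection probability or the matching rate. In particular, an attacker who reads all rows can attain the noiseless matching capacity without seeds, by comparing column histograms \cite{markov,agnostic}.

Several of our tools come from earlier work. Exact simulation is dominance in the sense of Blackwell \cite{blackwell}. Our basic test is rejection sampling \cite{vonneumann}. Making an approximate simulation exact by sampling from a residual law is familiar from exact channel synthesis \cite{kumar}. Greedy subsequence embedding was used for the deletion channel in \cite{diggavi}, and it is known to track the true alignment for uniform bits with deletion probability below $1/2$ \cite{mitzenmacher,peres}. Lemma~\ref{lem:anchors} is a two-sided relative of that fact.

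Section~\ref{sec:form} sets up the problem. Section~\ref{sec:ach} constructs the detectors and Section~\ref{sec:conv} proves the matching lower bound. Section~\ref{sec:ref} treats uniform databases and the stronger notion of independence. Section~\ref{sec:concl} concludes.

\medskip
\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$. The logarithms $\log$ and $\ln$ are binary and natural, and $\Phi$ is the standard normal distribution function. The total variation distance of two laws is the largest difference between the probabilities they give to an event.

\section{Problem Formulation}
\label{sec:form}

Fix $\delta,\alpha\in(0,1)$ and a distribution $p_X$ with finite support $\mathfrak{X}$, $|\mathfrak{X}|\ge2$. Its extreme masses are $p_{\min}$ and $p_{\max}$. The mean and variance of $-\log p_X(X)$ are $H$ and $V$, so $V=0$ exactly when $p_X$ is uniform.

\begin{defn}{(Seeds)}
The set $D\subseteq[n]$ of deleted columns contains each index independently with probability $\delta$. A batch of $B\ge 1$ \emph{seeds} is a pair $(\bX,\bY)$. Here $\bX=(X_1,\dots,X_n)$ lists the columns of a $B\times n$ matrix with i.i.d.\ $p_X$ entries, independent of $D$. The list $\bY=(Y_1,\dots,Y_K)$ consists of the columns $X_j$ with $j\notin D$, in their original order.
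\end{defn}

\begin{defn}{(Oracle)}
Given $D$, the \emph{oracle} of \cite[Def.~4]{source} outputs the set $S$ with probability
$$T(S|D)=\alpha^{|S|}(1-\alpha)^{|D|-|S|}\,\mathbf{1}_{[S\subseteq D]}.$$
The joint law of $D$ and this output is denoted by $Q$.
\end{defn}

\begin{defn}{(Simulator)}
A \emph{detector} is a randomized map from $(\bX,\bY)$ to a set $A\subseteq[n]$ of \emph{flagged} columns. It is an \emph{$\eta$-simulator} if the law of $(D,A)$ is within total variation distance $\eta$ of $Q$. A $0$-simulator is called \emph{exact}. The least $B$ for which an $\eta$-simulator exists is $B^*(n,\eta)$.
\end{defn}

The rows to be matched are independent of $(D,A)$. Hence, in any scheme that matches them with the help of the oracle, substituting an $\eta$-simulator changes the error probability by at most $\eta$.

An exact simulator produces the law $T(\cdot|D)$ for every $D$, because every $D$ has positive probability. It therefore yields an exact simulator for any smaller number of columns: append fresh columns to $\bX$, leave $\bY$ unchanged, and ignore the flags on the new columns.

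We treat the seed columns as i.i.d.\ letters of $\Sigma=\mathfrak{X}^B$ with law $p_B$, and put
$$\theta=p_{\max}^B,\qquad \mu(M)=\max_{W\subseteq\Sigma,\ |W|\le M}p_B(W).$$
Let $\imath=-\log p_B(X_1)$. If $V=0$ then $\imath=BH$. If $V>0$, the Berry--Esseen theorem \cite[Sec.~XVI.5]{feller} gives
\begin{equation}
\sup_t\Big|P(\imath\le t)-\Phi\Big(\frac{t-BH}{\sqrt{BV}}\Big)\Big|=O(B^{-1/2}).\label{eq:BE}
\end{equation}
Finally, define
$$\Gamma(B)=BH-\Phi^{-1}(\alpha)\sqrt{BV}+\log B.$$
We have $\Gamma(\psi(N))=\log N+O(1)$ and $\Gamma'(B)\to H$. So for each fixed $c$, as $N\to\infty$,
\begin{equation}
\min\{B:\Gamma(B)\ge\log N+c\}=\psi(N)+O(1).\label{eq:invert}
\end{equation}
Note that $N\ge\ln n$ in \eqref{eq:N}.

\section{Achievable Seed Sizes}
\label{sec:ach}

All our detectors are built from one operation. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. To \emph{test column $j$ against} a set $W\subseteq\Sigma$ means to flag it if
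$$X_j\notin W\quad\text{and}\quad U_j\,(1-p_B(W))\le\alpha.$$
For a fixed $W$ and $X_j\sim p_B$, the flag is raised with probability $\min\{\alpha,1-p_B(W)\}$. This is already enough for exact simulation.

\begin{prop}\label{prop:simple}
If $\mu(n)\le1-\alpha$, then testing every column against $W=\{Y_1,\dots,Y_K\}$ is an exact simulator.
\end{prop}
\begin{proof}
Retained columns lie in $W$ and are never flagged. Given $(D,\bY)$, the set $W$ is fixed, $p_B(W)\le1-\alpha$, and the deleted columns are i.i.d.\ with law $p_B$. They are thus flagged independently with probability $\alpha$.
\end{proof}

This is the auxiliary detector in the proof of \cite[Thm.~3]{source}, with a data-dependent subsampling in place of the typicality check. For uniform bits it works whenever $B\ge\log\frac{n}{1-\alpha}$. The next theorem lowers the seed size to its optimal value.

\begin{thm}\label{thm:ach}
For all large $n$ and all $\eta\in[0,1)$,
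$$B^*(n,\eta)\le\psi(N)+O(1),$$
with a constant depending only on $p_X$, $\delta$ and $\alpha$. The bound is attained by a detector that never flags a retained column.
\end{thm}

There are two savings over Proposition~\ref{prop:simple}. First, a column need only be compared with the part of $\bY$ to which it could be aligned (Lemma~\ref{lem:exact}). Second, a constant number of extra seeds cuts the database into pieces of length $O(N)$, which can be handled separately (Lemma~\ref{lem:anchors}).

An \emph{embedding} is an increasing sequence of $K$ indices along which $\bX$ equals $\bY$. We identify it with its set of indices. Let $\tau=[n]\setminus D$ be the true embedding. The leftmost embedding $\lambda$ is found by scanning $\bX$ from the left and taking a column whenever it equals the next unmatched letter of $\bY$. The rightmost embedding $\varrho$ is found by the same scan from the right. By induction, $\lambda_i\le\tau_i\le\varrho_i$ for all $i$. For $0\le j\le n$, put
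$$L_j=|\lambda\cap[j]|,\quad K_j=|\tau\cap[j]|,\quad R_j=|\varrho\cap[j]|,$$
so that $R_j\le K_j\le L_j$. The detector can compute $\Delta=\max_j(L_j-R_j)$. If $\Delta=0$, then $\lambda=\tau=\varrho$ and it knows $D$. Below, letters $Y_i$ with $i\notin[K]$ are omitted from any set in which they appear. Following the two scans step by step gives
\begin{equation}
X_j\notin\{Y_{K_j},Y_{K_j+1}\}\ \text{ for all } j\in D\ \Longrightarrow\ \Delta=0.\label{eq:unique}
\end{equation}

\begin{lem}\label{lem:exact}
Let $\epsilon\in(0,1)$ and $w=\max\{2,\lceil n/B^2\rceil\}$. An exact simulator exists if
\begin{align}
24eB^2\theta^\epsilon&\le1-\alpha,\label{eq:c0}\\
\mu(w)&\le1-\alpha,\label{eq:c1}\\
\mu(M)&\le(1-\alpha)\,\theta^{-(1-\epsilon)M/n}\quad\text{for all }M\ge1.\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
Write $P'$ for probability conditioned on $(D,\bY)$. Under $P'$ the pairs $(X_j,U_j)$, $j\in D$, are i.i.d., with $X_j\sim p_B$. Fix $S\subseteq D$. We analyze two flagging rules and then combine them.

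\emph{Step 1: A sequential rule.} Let $A_1$ be obtained by testing each column $j$ against
$$W_j=\{Y_i:\ L_{j-1}+2-w\le i\le L_{j-1}+1\}.$$
This set is determined by $\bY$ and $X_1,\dots,X_{j-1}$, and it has mass at most $1-\alpha$ by \eqref{eq:c1}. So each deleted column is flagged with probability exactly $\alpha$, conditionally on all earlier pairs $(X_k,U_k)$. Hence
\begin{equation}
P'(A_1\cap D=S)=T(S|D).\label{eq:seq}
\end{equation}
If $\Delta<w$, a retained column $j$ has $X_j=Y_{K_{j-1}+1}\in W_j$, and therefore $A_1\subseteq D$.

We also need a lower bound on the part of \eqref{eq:seq} where $\Delta=0$. For $j\in D$, let $W_j^0$ be defined as $W_j$, with $K_j$ in place of $L_{j-1}$. This set is fixed under $P'$ and contains $Y_{K_j}$ and $Y_{K_j+1}$. Consider the event that, when tested against the sets $W_j^0$, every $j\in S$ is flagged, while every $j\in D\setminus S$ is unflagged and has $X_j\notin\{Y_{K_j},Y_{K_j+1}\}$. Its probability is at least $\alpha^{|S|}(1-\alpha-2\theta)^{|D|-|S|}$. On this event \eqref{eq:unique} gives $\Delta=0$, so $W_j=W_j^0$ for $j\in D$ and $A_1=S$.

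By \eqref{eq:c0}, $u=2\theta/(1-\alpha)\le1/(4B^2)$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, we have $(1-u)^n\ge2^{-w/2}\ge2^{1-w}$. Thus
\begin{equation}
P'(A_1=S,\ \Delta=0)\ge2^{1-w}\,T(S|D).\label{eq:reserve}
\end{equation}

\emph{Step 2: A rule for large $\Delta$.} Let $A_2$ be obtained by testing each column $j$ against
$$W'_j=\{Y_i:\ \lambda_i\le j\le\varrho_i\}.$$
If $j\in\lambda\cup\tau\cup\varrho$, then $X_j\in W'_j$ and $j$ is not flagged. In particular $A_2\subseteq D$. Put
$$Z_1=D\cap\lambda,\quad Z_2=D\cap\varrho,\quad Z=Z_1\cup Z_2,\quad z=|Z|.$$
We use three facts.

(a) \emph{If $\Delta\ge w$, then $z\ge w/2$.} Counting the elements of $\lambda$ up to $j$ gives $L_j-K_j\le|Z_1|$. Counting those of $\varrho$ after $j$ gives $K_j-R_j\le|Z_2|$.

(b) \emph{Given $(D,\bY)$, the pair $(Z_1,Z_2)$ determines $\lambda$, $\varrho$, all the sets $W'_j$, and the values $X_k$ for $k\in Z$.} Indeed, both scans can be replayed. At a retained column the value is known, and at a deleted column $Z_1$ or $Z_2$ records whether the scan takes it.

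(c) \emph{For $j\in D$ we have $|W'_j|\le z$.} We first show, by induction on $i$, that $\lambda_i<\tau_i$ implies $Y_i=X_k$ for some $k\in Z_1$. This is clear if $\lambda_i\in D$. Otherwise $\lambda_i=\tau_{i'}$ for some $i'<i$. Then $Y_i=Y_{i'}$ and $\lambda_{i'}<\lambda_i=\tau_{i'}$, so the induction hypothesis applies. Symmetrically, $\tau_i<\varrho_i$ implies $Y_i=X_k$ for some $k\in Z_2$. If $j\in D$ and $\lambda_i\le j\le\varrho_i$, then $\tau_i\ne j$, so one of these two cases holds. Hence $W'_j\subseteq\{X_k:k\in Z\}$.

Now fix a possible value of $(Z_1,Z_2)$ with $z\ge1$. It is compatible with $A_2=S$ only if $S\cap Z=\emptyset$. By (b), for this value to occur together with $A_2=S$, the $z$ columns in $Z$ must take prescribed values, and the tests of the other deleted columns against fixed sets must have prescribed outcomes. These requirements are independent. With $\alpha_j=\min\{\alpha,1-p_B(W'_j)\}$, their probability is at most
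$$\theta^z\prod_{j\in S}\alpha_j\prod_{j\in D\setminus(S\cup Z)}(1-\alpha_j).$$
By (c) and \eqref{eq:c2}, $1-\alpha_j\le(1-\alpha)\theta^{-(1-\epsilon)z/n}$. The product is therefore at most $T(S|D)\,(\theta^\epsilon/(1-\alpha))^z$. For $z\ge w/2$, the number of pairs $(Z_1,Z_2)$ is at most $\binom nz3^z\le(6eB^2)^z$. By (a) and \eqref{eq:c0},
\begin{align}
P'(A_2=S,\ \Delta\ge w)&\le T(S|D)\sum_{z\ge w/2}4^{-z}\notag\\
&\le2^{1-w}\,T(S|D).\label{eq:rare}
\end{align}

\emph{Step 3: Correction.} For $S\subseteq D$ define
\begin{align*}
r(S)=T(S|D)&-P'(A_1=S,\ 0<\Delta<w)\\
&-P'(A_2=S,\ \Delta\ge w).
\end{align*}
By \eqref{eq:seq}, \eqref{eq:reserve} and \eqref{eq:rare},
$$r(S)\ge P'(A_1=S,\Delta=0)-P'(A_2=S,\Delta\ge w)\ge0.$$
On the two events in the definition of $r$, the flagged sets lie in $D$. Hence $\sum_{S\subseteq D}r(S)=P'(\Delta=0)$, which is positive by \eqref{eq:reserve}.

The detector outputs $A_2$ if $\Delta\ge w$, and $A_1$ if $0<\Delta<w$. If $\Delta=0$, it knows $(D,\bY)$ and hence $r$, and it outputs a fresh sample from $r/P'(\Delta=0)$. The three cases add up to $P'(A=S)=T(S|D)$.
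\end{proof}

Call $j\in\{0,\dots,n\}$ an \emph{anchor} if $L_j=R_j$. Both $0$ and $n$ are anchors, and at every anchor the detector knows $K_j$.

\begin{lem}\label{lem:anchors}
Let $\bar\delta=1-\delta$ and suppose $\theta^{\bar\delta/2}\le1/(4e)$. For every integer $\ell\ge1$, the probability that some two consecutive anchors are more than $\ell$ apart is at most $(16n/\bar\delta)e^{-\bar\delta\ell/8}$.
\end{lem}
\begin{proof}
Let $a$ and $a+h$ be consecutive anchors with $h\ge2$, and let $J=(a,a+h]$ contain $k$ retained columns. Then $\lambda$ and $\varrho$ place the same $k$ letters of $\bY$ in $J$. For each of these letters $\lambda_i<\varrho_i$, since $\lambda_i=\varrho_i=j$ would make both $j-1$ and $j$ anchors.

Now fix $a$ and $h$. By the Chernoff bound, $k<\bar\delta h/2$ has probability at most $e^{-\bar\delta h/8}$. There are at most $4^h$ pairs of increasing sequences $(l_i)$, $(r_i)$ in $J$ with a common length $k\ge\bar\delta h/2$ and $l_i<r_i$ for all $i$. For each pair, revealing $\bX$ from right to left shows that $X_{l_i}=X_{r_i}$ for all $i$ with probability at most $\theta^k$. So $a$ and $a+h$ are consecutive anchors with probability at most $e^{-\bar\delta h/8}+e^{-h}\le2e^{-\bar\delta h/8}$. Sum over $0\le a<n$ and $h>\ell$.
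\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We first treat $\eta=0$, using Lemma~\ref{lem:exact} with $\epsilon=1/2$. For all $t$ and $M$,
$$\mu(M)\le P(\imath<t)+M2^{-t}.$$
Take $2^t=c_1n/B$ with $c_1=2/((1-\alpha)\ln(1/p_{\max}))$, so that $2^{-t}=(1-\alpha)\ln(1/\theta)/(2n)$. Suppose that
\begin{equation}
P(\imath<t)+w2^{-t}\le1-\alpha.\label{eq:suff}
\end{equation}
Then \eqref{eq:c1} holds, and so does \eqref{eq:c2}, because
$$\mu(M)\le(1-\alpha)\Big(1+\frac{M\ln(1/\theta)}{2n}\Big)\le(1-\alpha)\theta^{-M/(2n)}.$$

Let $B$ be the least integer with $\Gamma(B)\ge\log(c_1n)+c_2$, where $c_2\ge0$ is a constant. By \eqref{eq:invert}, $B=\psi(n)+O(1)$. For large $n$, \eqref{eq:c0} holds and $w2^{-t}=O(1/B)$. Moreover,
$$t\le BH-\Phi^{-1}(\alpha)\sqrt{BV}-c_2.$$
If $V=0$, then $P(\imath<t)=0$. If $V>0$ and $c_2$ is large enough, \eqref{eq:BE} gives $P(\imath<t)\le1-\alpha-B^{-1/2}$ for large $n$. In both cases \eqref{eq:suff} holds. This proves the theorem whenever $N=n$.

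Now let $N=\ln(n/\eta)<n$, and put
$$\ell=\Big\lceil\frac{8}{\bar\delta}\ln\frac{16n}{\bar\delta\eta}\Big\rceil=\Theta(N).$$
Use two batches of seeds. The first has a constant size satisfying the hypothesis of Lemma~\ref{lem:anchors}, and serves only to find anchors. The second has size $B^*(\ell,0)\le\psi(\ell)+O(1)=\psi(N)+O(1)$. Since $K_j$ is known at the anchors, both lists of the second batch can be cut into corresponding segments. Run an exact simulator independently on each segment of length at most $\ell$, and flag nothing in longer segments. No retained column is flagged.

Given $D$ and the first batch, the segments are fixed and the columns of the second batch are still i.i.d. If no segment is longer than $\ell$, the conditional law of $A$ is therefore $T(\cdot|D)$. By Lemma~\ref{lem:anchors}, a longer segment occurs with probability at most $\eta$.
\end{proof}

\section{Necessary Seed Sizes}
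\label{sec:conv}

We now show that Theorem~\ref{thm:ach} cannot be improved by more than a constant number of seeds. This holds even for detectors that sometimes flag retained columns.

\begin{thm}\label{thm:conv}
Fix $\eta_0\in[0,1)$. For all large $n$ and all $\eta\in[0,\eta_0]$,
$$B^*(n,\eta)\ge\psi(N)-O(1),$$
with a constant depending only on $p_X$, $\delta$, $\alpha$ and $\eta_0$.
\end{thm}

The obstruction is a run of deleted columns, each of which could have been retained. With too few seeds, such runs are more common than runs that the oracle misses entirely.

Let $\ell=2M+h\le n$ with $M\ge1$ and $h\ge0$, and fix $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ consecutive columns. A block is a \emph{burst} if its first $M+h$ columns are deleted and its last $M$ are retained. A burst is a \emph{trap} if $\bX$ reads $uvu$ on it, where $|u|=M$, $|v|=h$, and every letter of $v$ occurs in $u$. Let $\pi(M,h)$ be the probability that $\ell$ i.i.d.\ letters have this form. Let $F$ be the number of traps that contain a flag.

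\begin{lem}\label{lem:switch}
Every detector satisfies
$$\mathbb{E}\big[F\,\mathbf{1}_{[A\subseteq D]}\big]\le P(A\not\subseteq D).$$
\end{lem}
\begin{proof}
Take an outcome $(\mathbf{x},d,S)$ of $(\bX,D,A)$ with $S\subseteq d$, together with a trap $J$ that contains a flag. The first flag $j$ in $J$ is deleted, so it lies in the first copy of $u$ or in $v$. We change the retained columns inside $J$ as follows. In the first case, retain only the first copy of $u$. In the second case, let $i$ be the least index with $x_j=u_i$. Retain only the first $i-1$ letters of the first copy, column $j$, and the last $M-i$ letters of the second copy.

The new deleted set $d'$ has the same size as $d$ and produces the same $\bY$. So $(\mathbf{x},d',S)$ is exactly as likely as $(\mathbf{x},d,S)$. The set $S\setminus d'$ is nonempty and contained in $J$. It identifies $J$, and restoring the burst on $J$ then recovers $d$. Thus $(\mathbf{x},d,S,J)\mapsto(\mathbf{x},d',S)$ is a probability-preserving injection into the event $\{A\not\subseteq D\}$.
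\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Consider an $\eta$-simulator with $B$ seeds. Put
\begin{gather*}
c_0=\ln\frac{1}{\delta(1-\delta)(1-\alpha)},\qquad \ell=\Big\lfloor\frac{N}{2c_0}\Big\rfloor,\\
\nu_0=\frac{23}{1-\eta_0},\qquad C=2+2\nu_0.
\end{gather*}
Since $c_0>1$, we have $\ell\le N\le n$.

\emph{Step 1: Traps must be rare.} We claim that for large $n$,
\begin{equation}
\pi(M,h)\le C(1-\alpha)^{M+h}\quad\text{whenever }2M+h=\ell.\label{eq:trap}
\end{equation}
Suppose instead that $\gamma=(1-\alpha)^{M+h}/\pi(M,h)<1/C$. The number $G$ of traps is binomial with mean
\begin{equation}
\nu=\lfloor n/\ell\rfloor\,\delta^{M+h}(1-\delta)^M\pi(M,h)\ge\frac{n}{2\ell}e^{-c_0\ell}.\label{eq:nu}
\end{equation}
Let $G_0$ be the number of bursts without a flag. It depends only on $(D,A)$, and its mean under $Q$ is $\gamma\nu$. For an integer $k\ge1$, let $\mathcal{E}=\{A\subseteq D,\ G_0<k\}$. Markov's inequality gives $Q(\mathcal{E})\ge1-\gamma\nu/k$.

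For the simulator, $F\ge G-G_0$ and $P(A\not\subseteq D)\le\eta$. By Lemma~\ref{lem:switch},
\begin{align*}
P(\mathcal{E})&\le P(G<2k-1)+P(A\subseteq D,\ F\ge k)\\
&\le P(G<2k-1)+\eta/k.
\end{align*}
Since $Q(\mathcal{E})-P(\mathcal{E})\le\eta$, it follows that
\begin{equation}
(1+1/k)\,\eta\ge P(G\ge2k-1)-\gamma\nu/k.\label{eq:key}
\end{equation}

If $\nu\ge\nu_0$, take $k=\lceil\nu/4\rceil$, so that $2k-1\le3\nu/4$. Chebyshev's inequality and \eqref{eq:key} give $\eta_0+4/\nu\ge1-16/\nu-4\gamma$. This implies $1-\eta_0\le22/\nu_0$, which is false.

So $\nu<\nu_0$. Taking $k=1$ and using $1-e^{-\nu}\ge\nu/(1+\nu)$, we get
$$2\eta\ge1-e^{-\nu}-\gamma\nu\ge\nu/C.$$
But $\eta\le ne^{-N}$ by \eqref{eq:N}, and $\nu\ge ne^{-N/2}/(2N)$ by \eqref{eq:nu}. Hence $e^{N/2}\le4CN$, which is false for large $n$. This proves \eqref{eq:trap}.

\emph{Step 2: Small sets must have small mass.} Let $W\subseteq\Sigma$ have $M$ elements, $1\le M\le\ell/3$. Taking $u$ to be a fixed listing of $W$ gives
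$$\pi(M,h)\ge p_{\min}^{2BM}\,p_B(W)^h,\qquad h=\ell-2M\ge\ell/3.$$
Taking $h$-th roots in \eqref{eq:trap}, we obtain a constant $c_3$ such that
\begin{equation}
p_B(W)\le(1-\alpha)\,e^{c_3B|W|/N}.\label{eq:mass}
\end{equation}
If $c_3$ is large enough, the right side exceeds one for $|W|>\ell/3$. Thus \eqref{eq:mass} holds for all $W\subseteq\Sigma$.

\emph{Step 3: Choice of $W$.} With $W=\Sigma$, \eqref{eq:mass} gives
$$B\log|\mathfrak{X}|+\log B\ge\log N-O(1).$$
For $V=0$ this says that $\Gamma(B)\ge\log N-O(1)$. For every $p_X$ it shows that $B\to\infty$.

For $V>0$, let $t=\log(N/B)$ and $W=\{x:p_B(x)\ge2^{-t}\}$. We bound $|W|$ as in \cite[Lemma~47]{ppv}. By \eqref{eq:BE}, $\imath$ falls in any unit interval with probability $O(B^{-1/2})$, so
$$|W|\le\sum_{k\ge0}2^{t-k}P(t-k-1<\imath\le t-k)=O(N/B^{3/2}).$$
Now \eqref{eq:mass} gives $P(\imath\le t)\le1-\alpha+O(B^{-1/2})$. By \eqref{eq:BE} again,
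$$t\le BH-\Phi^{-1}(\alpha)\sqrt{BV}+O(1),$$
that is, $\Gamma(B)\ge\log N-O(1)$. In both cases \eqref{eq:invert} finishes the proof.
\end{proof}

\begin{cor}{(Exact Simulation)}
$$B^*(n,0)=\psi(n)+O(1)=(1+o(1))\frac{\log n}{H}.$$
\end{cor}

\begin{cor}{(Approximate Simulation)}
Fix $c>0$ and $\eta_0<1$. If $n^{-c}\le\eta\le\eta_0$, then
$$B^*(n,\eta)=\psi(\log n)+O(1)=(1+o(1))\frac{\log\log n}{H}.$$
\end{cor}

At a positive database growth rate we have $\log m=\Theta(n)$. The two seed sizes are then asymptotic to $\frac1H\log\log m$ and $\frac1H\log\log\log m$, respectively.

\section{Uniform Databases and Stronger Independence}
\label{sec:ref}

For uniform entries, the construction and the traps agree even in their constants. Let $q=|\mathfrak{X}|^B$, and let $\alpha^*(n,B)$ be the supremum of the values $\alpha\in[0,1)$ for which an exact simulator with $B$ seeds exists.

\begin{thm}\label{thm:curve}
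Let $p_X$ be uniform. Along any sequence of pairs $(n,B)$ with $n\to\infty$ and $(q\ln q)/n\to s\in(0,\infty)$,
$$\alpha^*(n,B)\to\begin{cases}1-e^{-s},&s\le1,\\[2pt]1-\dfrac{1}{es},&s\ge1.\end{cases}$$
\end{thm}

In this range $q=o(n)$. The bound of \cite[Thm.~3]{source} is then negative, and Proposition~\ref{prop:simple} does not apply.

\begin{proof}
The claimed limit is $1-g(s)$, where $g(s)=\max_{0\le t\le1}te^{-st}$.

Let $0<\alpha<1-g(s)$, and choose $\epsilon\in(0,1/2)$ with $g((1-2\epsilon)s)\le1-\alpha$. Here $\theta=1/q$ and $\mu(M)=\min\{1,M/q\}$. For large $n$ and all $M\ge1$, writing $t=\mu(M)$,
$$t\le(1-\alpha)e^{(1-2\epsilon)st}\le(1-\alpha)q^{(1-\epsilon)M/n}.$$
This is \eqref{eq:c2}. Since $B=\Theta(\log n)$ and $q=\Theta(n/\log n)$, we have $w/q\to0$. So \eqref{eq:c0} and \eqref{eq:c1} also hold for large $n$, and Lemma~\ref{lem:exact} applies.

Conversely, fix $t\in(0,1]$ and use a single block with $M=\lceil tq\rceil=o(n)$ and $h=n-2M$. By Lemma~\ref{lem:switch}, an exact simulator flags nothing in a trap. Conditioning on the burst gives $\pi(M,h)\le(1-\alpha)^{n-M}$. The number of words $u$ with $M$ distinct letters is $\binom qMM!\ge(q/e)^M$, so
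$$\pi(M,h)\ge(q/e)^Mq^{-2M}(M/q)^h\ge(eq)^{-M}t^h.$$
Taking $(n-M)$-th roots gives $\liminf(1-\alpha^*)\ge te^{-st}$. Now maximize over $t$.
\end{proof}

So far the flags have been independent of the rows to be matched, but not of the seeds. If the seeds are counted as part of the database, \cite[Def.~4]{source} asks for both. Exact simulation is then impossible, in agreement with \cite{source}. Approximate simulation is governed by the collision entropy $H_2=-\log\sum_xp_X(x)^2$.

\begin{prop}\label{prop:strong}
Let $n\ge2$, and require the law of $(\bX,D,A)$ to be within total variation distance $\eta$ of $p_B^{\otimes n}\otimes Q$. For $0<\eta\le1/4$, the least sufficient seed size is $\log(n/\eta)/H_2+O(1)$. For $\eta=0$, no seed size suffices.
\end{prop}
\begin{proof}
Two distinct columns of $\bX$ agree with probability $2^{-BH_2}$. By \eqref{eq:unique}, $P(\Delta>0)\le2n2^{-BH_2}$. A detector that samples from $T(\cdot|D)$ when $\Delta=0$, and otherwise flags nothing, has at most this error.

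Conversely, use blocks with $M=1$ and $h=0$. Under $p_B^{\otimes n}\otimes Q$, we have $A\subseteq D$, and $F$ is binomial with mean $\nu=\lfloor n/2\rfloor\alpha\delta(1-\delta)2^{-BH_2}$. For the detector, Lemma~\ref{lem:switch} gives $P(A\subseteq D,\ F\ge1)\le\eta$. Hence $1-e^{-\nu}\le2\eta\le1/2$, which forces $0<\nu\le4\eta$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For noiseless i.i.d.\ databases, the independent deletion information assumed in \cite{source} can be generated from a separate batch of seeds. For fixed $\delta,\alpha\in(0,1)$ and any tolerance bounded away from one, we have found the required batch size up to an additive constant. It is logarithmic in the number of columns for exact simulation, and doubly logarithmic for a polynomially small error. The detector of Proposition~\ref{prop:simple} is elementary, but we do not know whether the correction step in Lemma~\ref{lem:exact} can be carried out in polynomial time. The seed size needed when the retained entries are noisy is also not addressed here.

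\end{document}
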